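# An Age-Dependent Gradient Tracking Framework with Near-Optimal Communication for Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking methods alternate local gradient computations with exchanges between neighboring nodes. We show that skipping exchanges can accelerate these methods almost as much as momentum does, even when the local functions are arbitrarily different. The key is to let the probability of communicating depend on the time since the last communication. For condition number $\kappa$ and spectral gap $\delta$, the resulting method uses step size $1/L$ and needs $O(\kappa)$ computation steps and
$$O\Big(\tfrac{\sqrt\kappa}{\delta}\sqrt{\log(e+\delta\sqrt\kappa)}\Big)$$
expected communication steps per digit of accuracy. We prove a matching lower bound, including the logarithm, for every parameter choice in the framework. With Chebyshev gossip the upper bound becomes $O(\sqrt{\kappa\log\kappa/\delta})$, within a factor $\sqrt{\log\kappa}$ of the black-box limit. With restarts, only the global objective needs to be strongly convex.

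## 1 Introduction

We study the minimization of an average of functions held by the nodes of a connected network. An algorithm for this problem pays for computation steps (local gradients) and communication steps (exchanges with neighbors). When communication is the bottleneck, one would like to take many local steps between exchanges.

Berahas, Bollapragada and Gupta [1] proposed the randomized gradient tracking framework RGTA for this purpose. Each iteration performs $n_c$ communication steps with probability $p$, and none otherwise. They prove linear convergence and observe savings in experiments. However, their admissible step size shrinks with $p$. This leaves open whether any composition of the two steps improves the *order* of the communication complexity of gradient tracking.

We show that such a composition exists and nearly attains the accelerated order $\sqrt\kappa$. The probability of communicating should be high just after a communication and then decay, so that every scale for the number of local steps is sampled. A constant probability is polynomially worse, and so is a fixed number of local steps.

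### 1.1 Literature Review

Gradient tracking methods include DIGing [3] and NEXT [4]. Exact rates without local steps are studied in [9], and a fixed number of local steps is analyzed in [2, 5]. The method in [6] modifies the tracker to accommodate local steps. Wu, Li and Sun [7] prove savings when the local Hessians are similar. Wang and Wang [8] compute worst-case errors of DIGing by performance estimation and find that the gain saturates at two local steps. None of these results gives a communication complexity below order $\kappa$ under arbitrary heterogeneity.

The closest positive results concern primal-dual recursions. Scaffnew [10] attains $O(\sqrt{\kappa/\delta})$ when $\kappa\delta\ge1$. FlexATC [11] attains $O(\sqrt\kappa/\delta)$ for an instance that coincides with adapt-then-combine gradient tracking at $p=1$. These methods update their correction from differences of iterates and do not exchange a gradient tracker, so for $p<1$ they differ from RGTA. Their linear rates assume that every local function is strongly convex.

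Black-box methods need $\Omega(\sqrt{\kappa/\delta})$ communication steps per digit [12]. Momentum methods attain this bound [13], and do so up to logarithms when only the global objective is strongly convex [14]. Our results concern what the gradient tracking recursion itself can achieve.

### 1.2 Contributions

1. We extend RGTA-1 and RGTA-2 of [1] to age-dependent probabilities and prove the accelerated bounds in the abstract (Theorem 4 and Corollary 5). With restarts, they hold under the assumption of [1] plus convexity of the local functions. Convexity cannot be dropped (Proposition 9).
2. We prove that no step size, probability sequence, pair of weights, or number of gossip steps in this framework does better (Theorem 8).
3. We separate age-dependent communication from the usual rules (Table 1).

**Table 1.** Best communication complexity per digit on a fixed ring.

| Rule for communicating | Complexity |
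|---|---|
| Constant probability, RGTA-1 and RGTA-2 | $\Omega(\kappa)$ |
| Fixed number of local steps, tuned weights | $\Omega(\kappa/\log\kappa)$ |
| Constant probability, tuned weights | $\Omega(\kappa^{2/3})$ |
| Age-dependent probability | $\Theta(\sqrt{\kappa\log\kappa})$ |

### 1.3 Paper Organization

Section 2 states the problem and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Formulation and Algorithm

### 2.1 Decentralized Optimization Problem

The problem is
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where only node $i$ knows $f_i$. The network has a symmetric, doubly stochastic mixing matrix $W$ with $\beta=\|W-1_n1_n^T/n\|<1$. We set $\delta=1-\beta$.

The vectors $\mathbf x_k,\mathbf y_k,\nabla\mathbf f(\mathbf x_k)\in\mathbb R^{nd}$ stack the local iterates, trackers and gradients. Applying
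$$G=(I_n-W^{n_c})\otimes I_d$$
costs $n_c$ communication steps. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

### 2.2 An Age-Dependent Gradient Tracking Framework

The *age* $\tau_k$ counts the local steps taken since the last communication.

**Algorithm 1** (Age-dependent gradient tracking)

*Inputs:* initial point $\mathbf x_0$, step size $\alpha>0$, integer $n_c\ge1$, probabilities $p(0),p(1),\dots\in(0,1]$, weights $0<a,b\le\inf_tp(t)$, and variant $\varsigma\in\{0,1\}$.

Set $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$ and $\tau_0=0$. For $k=0,1,\dots$, draw a shared $\theta_k\sim\mathrm{Bernoulli}(p(\tau_k))$, put $\omega_k=\theta_k/p(\tau_k)$, and update
$$
\begin{aligned}
\mathbf x_{k+1}&=\mathbf x_k-\alpha\mathbf y_k-\omega_kaG(\mathbf x_k-\varsigma\alpha\mathbf y_k),\\
\mathbf y_{k+1}&=\mathbf y_k-\omega_kbG\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k),\\
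\tau_{k+1}&=(1-\theta_k)(\tau_k+1).
\end{aligned}
$$

**Remark.**

- **Special cases.** The matrices $I-\omega_kaG$ and $I-\omega_kbG$ are doubly stochastic, so each iteration has the gradient tracking form of [1, 2]. Taking $p(t)\equiv a=b$ recovers RGTA-1 for $\varsigma=0$ and RGTA-2 for $\varsigma=1$.
- **Restarts.** A *restart* after $N$ iterations sets $\mathbf x\leftarrow\hat{\mathbf x}=\frac1N\sum_{k<N}\mathbf x_k$, $\ \mathbf y\leftarrow\nabla\mathbf f(\hat{\mathbf x})+\frac1N\sum_{k<N}(\mathbf y_k-\nabla\mathbf f(\mathbf x_k))$ and $\tau\leftarrow0$. It needs no communication.
- **Why age matters.** Between communications, the sum of the vectors $\alpha\mathbf y_k$ measures how far the nodes drift. A communication samples only one term of this sum. The dominant terms may lie at any time scale, so all scales must be sampled.

## 3 Convergence Analysis

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.

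Translate the variables so that the minimizer is $x^*=0$. We measure the error by
$$\mathrm{err}_k=\|\mathbf x_k\|^2+\alpha^2\|\mathbf y_k\|^2.$$

For an integer $h\ge2$ and a sufficiently small absolute constant $\eta\in(0,1)$, we use
$$
\alpha=\frac1L,\quad \Lambda=2+\log h,\quad p(t)=\max\Big\{\frac1h,\frac1{\Lambda(t+1)}\Big\},\quad a=\frac\eta h,\quad b=\frac{\eta a}{\Lambda}.\tag{1}
$$
Constants do not depend on $\eta$ until it is fixed in Lemma 3. This section uses only that $G$ is symmetric, its kernel is the consensus space, and its other eigenvalues lie in $[\gamma,2]$ for some $\gamma\in(0,1]$. Algorithm 1 has $\gamma=1-\beta^{n_c}$.

We now drop boldface and the index $k$. A superscript $+$ marks the next iterate, $\mathbb E_k$ is expectation given the past, and $p=p(\tau)$. Thus $\mathbb E_k\omega=1$ and $\mathbb E_k\omega^2=1/p$. Define
$$
\varphi(x)=\alpha\sum_i\big(f_i(x_i)-f_i(0)-\langle\nabla f_i(0),x_i\rangle\big),\qquad g=\nabla\varphi(x),\quad v=\alpha y,\quad u=v-g.
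$$
The function $\varphi$ is convex and $1$-smooth, with minimum $\varphi(0)=0$. Hence
$$
\varphi(x)\le\langle g,x\rangle,\qquad \|g\|^2\le\langle g,x\rangle,\qquad \varphi(x')\le2\varphi(x)+\|x'-x\|^2.\tag{2}
$$
With $q=G(x-\varsigma v)$, the algorithm reads
$$
x^+=x-v-\omega aq,\qquad u^+=u-\omega bGv.\tag{3}
$$
The blocks of $u_0=\alpha\nabla\mathbf f(0)$ sum to zero, so $u$ stays in the range of $G$. Let $\Pi=G^\dagger G$ and $z=G^\dagger u-b\Pi x$. Then
$$
Gz=u-bGx,\qquad z^+=z+abq+(\omega-1)b(aq-\Pi v).\tag{4}
$$

The analysis also uses a moving average $\xi$ of the iterates. Put
$$t=\min\{\tau,h\},\qquad t'=\min\{\tau+1,h\},\qquad \bar t=(1-p)t',$$
and define
$$
\xi_0=x_0,\qquad r=x-\xi,\qquad \xi^+=\xi+\vartheta r,\qquad \vartheta=\frac{2+t-\bar t}{4h+2-\bar t}.
$$
By (1), $p\le\frac12$ and $pt'\le1$. Therefore $\bar t\ge t'/2$, $\ |t-\bar t|\le1$, and $\frac1{5h}\le\vartheta\le\frac1h$.

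Finally, let
$$D=\langle g,x\rangle+\|u\|^2+a\langle x,Gx\rangle+\|r\|^2/h.$$
Each of $\|u\|$, $\|v\|$, $\sqrt a\|Gx\|$, $\sqrt a\|q\|$ and $\|r\|/\sqrt h$ is at most $C\sqrt D$. Since $b\le\eta a$ and $a/p\le ah=\eta$,
$$
\begin{aligned}
&a(\|Gx\|+\|q\|+\|v\|)(\|u\|+\|v\|+\|r\|)\\
&\qquad+(b+a^2/p)(\|Gx\|+\|q\|)^2+b\langle x,Gx\rangle\le C\sqrt\eta\,D.
\end{aligned}\tag{5}
$$
Every term written as $O(\sqrt\eta D)$ below is bounded by a constant multiple of the left side of (5).

Our first potential is modeled on the primal-dual potential of [10].

**Lemma 1.** Let $V=\|x\|^2+\|z\|^2/(ab)+2(1-\varsigma)\langle x,u\rangle$. Under Assumption 1 and (1),
$$
\mathbb E_kV^+\le V-\langle g,x\rangle-\|u\|^2-2a\langle x,Gx\rangle+2\eta t'\|v\|^2+C\sqrt\eta D.
$$

*Proof.* Let $S$ be the conditional variance of $z^+$ divided by $ab$. Since $1/p\le\Lambda t'$,
$$
S=\Big(\frac1p-1\Big)\frac ba\|aq-\Pi v\|^2\le2\eta t'\|v\|^2+O(\sqrt\eta D).\tag{6}
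$$
Expanding (3) and (4), and using $\langle z,q\rangle=\langle u-bGx,x-\varsigma v\rangle$, gives
$$
\begin{aligned}
\mathbb E_k\|x^+\|^2&=\|x-v\|^2-2a\langle x-v,q\rangle+a^2\|q\|^2/p\\
&=\|x-v\|^2-2a\langle x,Gx\rangle+O(\sqrt\eta D),\\[2pt]
\frac{\mathbb E_k\|z^+\|^2-\|z\|^2}{ab}&=2\langle z,q\rangle+ab\|q\|^2+S\\
&=2\langle u,x-\varsigma v\rangle+S+O(\sqrt\eta D),\\[2pt]
\mathbb E_k\langle x^+,u^+\rangle&=\langle x-v,u-bGv\rangle-a\langle q,u\rangle+ab\langle q,Gv\rangle/p\\
&=\langle x,u\rangle-\langle v,u\rangle+O(\sqrt\eta D).
\end{aligned}
$$
Apart from $S$, the term $-2a\langle x,Gx\rangle$ and the remainders, the change in $V$ is
$$
\|x-v\|^2+2\langle u,x-v\rangle-\|x\|^2=\|x-g\|^2-\|x\|^2-\|u\|^2\le-\langle g,x\rangle-\|u\|^2,
$$
by (2). Substituting (6) completes the proof. ∎

The term $t'\|v\|^2$ can be of order $hD$, so Lemma 1 alone does not give a decrease. We control it by adapting the classical time-weighted energy estimate for convex gradient flows [15].

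**Lemma 2.** Let $\psi=\varphi+\langle u,\cdot\rangle$ and
$$U=\|r\|^2+t\big(\psi(x)-\psi(\xi)\big)+4h\big(\varphi(\xi)+\langle Gz,\xi\rangle\big).$$
Under Assumption 1 and (1),
$$
\mathbb E_kU^+\le U-\frac{\|r\|^2}{5h}-\frac{t'}4\|v\|^2+\|v\|^2+C\sqrt\eta D.
$$

*Proof.* Keep $\psi$ fixed at the current $u$, and note that $\nabla\psi(x)=v$. Put $\Delta=\psi(x)-\psi(\xi)$ and $\chi=\psi(\xi^+)-\psi(\xi)$. Convexity gives $\Delta\le\langle v,r\rangle$ and $\chi\le\vartheta\Delta$. We treat the three terms of $U$ in turn.

First, $r^+=(1-\vartheta)r-v-\omega aq$, so
$$
\mathbb E_k\|r^+\|^2\le(1-\vartheta)\|r\|^2-2(1-\vartheta)\Delta+\|v\|^2+O(\sqrt\eta D).
$$

Second, the middle term vanishes after a communication. After a local step we have $t^+=t'$, $\ u^+=u$, and $\psi(x^+)\le\psi(x)-\|v\|^2/2$. Its expected next value is therefore at most $\bar t(\Delta-\chi-\|v\|^2/2)$.

Third, $\xi^+=x-(1-\vartheta)r$ does not depend on the current coin. By (4), the expected change in the last term is
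$$
4h\big(\chi-b\vartheta\langle Gx,r\rangle+ab\langle q,G\xi^+\rangle\big)=4h\chi+O(\sqrt\eta D).
$$

Add these estimates and use $(4h-\bar t)\chi\le(4h-\bar t)\vartheta\Delta$. The coefficient of $\Delta$ in the bound for $\mathbb E_kU^+-U$ is
$$\bar t-t-2+\vartheta(4h+2-\bar t)=0.$$
The claim follows from $\vartheta\ge1/(5h)$ and $\bar t\ge t'/2$. ∎

**Lemma 3.** Let $\Phi=V+U/4$. Under Assumption 1 and (1), with $\eta$ sufficiently small,
$$
\mathbb E_k\Phi^+\le\Phi-\tfrac1{40}\big(D+t'\|v\|^2\big),\tag{7}
$$
$$
c\Big(\mathrm{err}+\frac{\|z\|^2}{ab}\Big)\le\Phi\le C\Big(\|x\|^2+\frac{\|u\|^2}{ab\gamma^2}+h\varphi(x)+h\|r\|^2\Big).\tag{8}
$$

*Proof.* By (2), $\|v\|^2/4\le(\|u\|^2+\langle g,x\rangle)/2$. Lemmas 1 and 2 then give
$$\mathbb E_k\Phi^+-\Phi\le-\big(\tfrac1{20}-C\sqrt\eta\big)D-\big(\tfrac1{16}-2\eta\big)t'\|v\|^2,$$
which implies (7).

Let $E=\|x\|^2+\|z\|^2/(ab)+\|r\|^2/4$. By (4) and $b\le a$, both $h\|Gz\|$ and $h\|u\|$ are at most $4\eta\sqrt E$. All the inner products in $\Phi$ are thus $O(\eta E)$, and
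$$\Phi=(1+O(\eta))E+\tfrac14\big(t\varphi(x)+(4h-t)\varphi(\xi)\big).$$
The lower bound in (8) follows from $\varphi\ge0$ and $\|v\|\le\|u\|+\|x\|$. The upper bound follows from $\|z\|\le\|u\|/\gamma+b\|x\|$ and $\varphi(\xi)\le2\varphi(x)+\|r\|^2$. ∎

From now on $\eta$ is fixed. Part (ii) of the next theorem uses restarts from averages, a standard device for primal-dual methods; see, e.g., [16].

**Theorem 4.** Suppose Assumption 1 and (1) hold, and let $N_0=\kappa+1/(ab\gamma^2)$.

(i) If each $f_i$ is $\mu$-strongly convex, then $\mathbb E\,\mathrm{err}_k\le CN_0(1-c/N_0)^k\,\mathrm{err}_0$ for all $k$.

(ii) In general, restart every $N=\lceil C_1N_0\rceil$ iterations, where $C_1$ is a sufficiently large absolute constant. After $j$ restarts, the expected error is at most $CN_02^{-j}\,\mathrm{err}_0$.

*Proof.* We have $h^2\le1/(ab)\le N_0$, and (8) gives $\Phi_0\le CN_0\,\mathrm{err}_0$.

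(i) Here $\|x\|^2\le\kappa\langle g,x\rangle$, so (2) and (8) give $\Phi\le CN_0D$. Now iterate (7).

(ii) Consider one stage, and use hats for averages over $0\le k<N$. Summing (7) gives
$$\mathbb E\Phi_N\le\Phi_0,\qquad \sum_{k<N}\mathbb E\big[D_k+t_k'\|v_k\|^2\big]\le40\Phi_0.$$
By Jensen's inequality,
$$
\mathbb E\big[\varphi(\hat x)+\|\hat u\|^2+\|\hat v\|^2\big]\le C\Phi_0/N.\tag{9}
$$
Summing (4) gives $z_N-z_0=abN\,G(\hat x-\varsigma\hat v)+M_N$, where $M_N$ is a sum of martingale differences. By (6), $\mathbb E\|M_N\|^2=ab\sum_k\mathbb ES_k\le Cab\Phi_0$. By (8), the same bound holds for $\|z_0\|^2$ and $\mathbb E\|z_N\|^2$. Hence, for $N\ge N_0$,
$$
\mathbb E\|\Pi\hat x\|^2\le\frac{C\Phi_0}{ab\gamma^2N^2}+\frac{C\Phi_0}N\le\frac{C\Phi_0}N.
$$
The vector $\hat x-\Pi\hat x$ has identical blocks. Strong convexity of $f$ and (2) therefore yield
$$\frac{\|\hat x-\Pi\hat x\|^2}{2\kappa}\le\varphi(\hat x-\Pi\hat x)\le2\varphi(\hat x)+\|\Pi\hat x\|^2.$$
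It follows that $\mathbb E\|\hat x\|^2\le C\kappa\Phi_0/N$.

The next stage starts from $(\hat x,\hat u)$, with $\hat u$ in the range of $G$, and we reset $\xi=\hat x$. By (8) and (9), its expected initial potential is at most $CN_0\Phi_0/N\le\Phi_0/2$. Apply this argument conditionally to each stage. ∎

### 3.1 Computation and Communication Complexity

**Corollary 5.** Let $X=\max\{1,\delta\sqrt\kappa\}$ and choose
$$n_c=\Big\lceil\frac1{\delta\sqrt\kappa}\Big\rceil,\qquad h=1+\Big\lceil\frac X{\sqrt{\log(e+X)}}\Big\rceil.$$
In either case of Theorem 4, and for $\epsilon\in(0,1)$, the expected error falls below $\epsilon\,\mathrm{err}_0$ after
$$
O\Big(\kappa\log\frac\kappa\epsilon\Big)\quad\text{and}\quad O\Big(\frac{\sqrt\kappa}{\delta}\sqrt{\log(e+\delta\sqrt\kappa)}\,\log\frac\kappa\epsilon\Big)
$$
computation steps and expected communication steps, respectively. With Chebyshev gossip, the second bound becomes $O\big(\sqrt{\kappa\log\kappa/\delta}\,\log(\kappa/\epsilon)\big)$.

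*Proof.* We have $\gamma\ge\frac12\min\{1,n_c\delta\}\ge X/(2\sqrt\kappa)$ and $h^2\Lambda\le CX^2$. Thus $N_0=O(\kappa)$, which gives the first bound.

The gaps between communications are independent and identically distributed. Since $p(t)\le\frac12$ and $\sum_{t<h}p(t)\le2$, a gap exceeds $h$ with probability
$$\prod_{t<h}(1-p(t))\ge4^{-2}.$$
At most $k/h$ such long gaps are completed in $k$ iterations. The number of completed gaps is therefore less than the index of the $(\lfloor k/h\rfloor+1)$-st long gap, whose mean is at most $16(k/h+1)$. Apply this to the whole run, or to each stage, and multiply by $n_c\le2X/(\delta\sqrt\kappa)$.

For the last claim, follow [12] and replace $W^{n_c}$ by $P(W)$. Here $P$ is a scaled Chebyshev polynomial of degree $O(\delta^{-1/2})$, with $P(1)=1$ and $|P|\le\frac12$ on $[-\beta,\beta]$. Then $\gamma=\frac12$, and the same argument applies with $X=\sqrt\kappa$. ∎

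## 4 Lower Complexity Bounds

We now allow arbitrary inputs to Algorithm 1, without restarts. The network is a ring with $n$ divisible by $4$ and weights $w_{ii}=\frac12$, $w_{i,i\pm1}=\frac14$, so $\delta=\sin^2(\pi/n)$.

Let $\rho$ be the supremum of $\limsup_k(\mathbb E\,\mathrm{err}_k)^{1/k}$ over initial points and scalar quadratics with $\mu\le f_i''\le L$. Equation (3) still holds. By choosing the linear terms, $u_0$ can be any vector with zero sum.

Let $T\ge1$ be the gap between consecutive communications, and put
$$Q(t)=\mathbb P(T>t)=\prod_{j<t}(1-p(j)),\qquad m=\mathbb ET=\sum_{t\ge0}Q(t).$$
In analogy with [1], the communication complexity per digit is
$$\mathcal C=\frac{n_c}{m(1-\rho)},$$
with $\mathcal C=\infty$ if $\rho\ge1$. We also write
$$\ell=\alpha L,\quad K=\ell m,\quad \Xi=abm^2,\quad p_*=\max\{a,b\},\quad t_0=\lfloor m/2\rfloor,\quad Q_*=Q(t_0).$$
Since $p(t)\ge p_*$, we have $mp_*\le1$, and hence $\Xi\le1$. Moreover,
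$$
m/2\le\sum_{t\ge t_0}Q(t)\le Q_*/p_*.\tag{10}
$$

**Lemma 6.** If $\rho<1$, then $\ell<2$ and
$$
\mathcal C\ge\max\Big\{\frac\kappa{2K},\ \frac K{8\delta\Xi},\ \frac{\sqrt\kappa}{4\delta\sqrt\Xi}\Big\}.\tag{11}
$$

*Proof.* Give every node curvature $\lambda/\alpha$. Starting at consensus with $u_0=0$ gives $x_k=(1-\lambda)^kx_0$. The choices $\lambda=\ell$ and $\lambda=\ell/\kappa$ show that $\ell<2$ and $1-\rho\le2\ell/\kappa$.

Now take $\lambda=\ell/2$ and an eigenvector of $G$ with eigenvalue $\gamma=1-\beta^{n_c}\le\min\{1,n_c\delta\}$. Along it, the mean of $(x,u)$ evolves by $I-R$, where
$$
R=\begin{pmatrix}\lambda(1-\varsigma a\gamma)+a\gamma&1-\varsigma a\gamma\\ b\gamma\lambda&b\gamma\end{pmatrix},\qquad \operatorname{tr}R\ge\lambda,\quad\det R=ab\gamma^2.
$$
Some eigenvalue of $R$ has real part at most $2\det R/\operatorname{tr}R$. By Jensen's inequality, $1-\rho\le8ab\gamma^2/\ell$. The two bounds on $1-\rho$ and their geometric mean give (11). ∎

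It remains to show that stability forces $\Xi$ to be small. The next lemma does so whenever some time scale $[s,2s)$ is sampled rarely.

**Lemma 7.** Suppose an integer $s\ge1$ and a real number $J\ge4$ satisfy
$$
\frac1\ell\le s\le\frac mJ,\qquad KJ\le\kappa,\qquad\frac1{Q(2s)}-\frac1{Q(s)}\le\frac1{Q_*J}.\tag{12}
$$
If $\rho<1$, then $\Xi\le C/J$.

*Proof.* Note that $2s\le t_0$, so $Q(2s)\ge Q_*>0$. Put $\lambda=1/(4s)$ and $\sigma=\ell/\kappa$. By (12), $\sigma\le1/(mJ)\le\lambda\le\ell$.

Label the nodes by types $1,1,2,2,1,1,2,2,\dots$. Give type 1 curvature $\lambda/\alpha$ and type 2 curvature $\sigma/\alpha$. States that depend only on type retain this property. Write the values of $u$ on the two types as $u$ and $-u$, and put
$$v_1=\lambda x_1+u,\quad v_2=\sigma x_2-u,\quad \Delta=x_1-x_2,\quad e=v_1-v_2.$$
With $(A,B)=\frac12(1-2^{-n_c})(a,b)$, equation (3) becomes
$$
\begin{aligned}
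x_1^+&=x_1-v_1-\omega A(\Delta-\varsigma e),\\
x_2^+&=x_2-v_2+\omega A(\Delta-\varsigma e),\\
u^+&=u-\omega Be.
\end{aligned}\tag{13}
$$

Let $M=ABm^2J\ge\Xi J/16$. We assume that $M$ exceeds a large absolute constant and show that $\rho\ge1$. Since $A,B\le p_*/2\le1/(2m)$, both $Am$ and $Bm$ are at least $M/J$. Together with (10), this gives
$$
J\ge M,\qquad \frac AB,\ \frac BA\le\frac JM,\qquad Q_*J\ge M,\qquad\sigma\le\frac{p_*}M.\tag{14}
$$

Condition on the state at the start of a gap, and define $F=v_1/\lambda$, $\ w=v_2$ and $\Delta_0=-u/\lambda-x_2$ there. At age $t$,
$$
\begin{aligned}
e(t)&=\lambda F(1-\lambda)^t-w(1-\sigma)^t,\\
\Delta(t)&=F(1-\lambda)^t+\tilde\Delta(t),\qquad \tilde\Delta(t)=\Delta_0+w\sum_{j<t}(1-\sigma)^j,
\end{aligned}
$$
and $\Delta(t)-\varsigma e(t)=\Delta(t+\varsigma)$. Put $H=\mathbb ET^2/m\ge m$ and $Y=|\Delta_0|+H|w|$. Since $u=-(w+\sigma\Delta_0)/(1+\sigma/\lambda)$, both $|u|$ and $|w|$ are at most $Y/m$. A prime denotes the value at the start of the next gap.

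*Step 1: the fast component $F$ creates variance.* For $\zeta=u-B\Delta$, (13) gives
$$\zeta^+=\zeta+2AB\Delta(t+\varsigma)-(\omega-1)B\big(e(t)-2A\Delta(t+\varsigma)\big).$$
We sum the expected increments of $\zeta^2$ over the gap. This is justified because $\zeta(t)$ is bounded and $Q(t)$ decays geometrically. We obtain
$$
\begin{aligned}
\mathbb E\zeta'^2-\zeta^2\ge{}&4AB\sum_tQ(t)\zeta(t)\Delta(t+\varsigma)\\
&+B^2\sum_tQ(t)\frac{1-p(t)}{p(t)}\big(e(t)-2A\Delta(t+\varsigma)\big)^2.
\end{aligned}\tag{15}
$$

Both $|\Delta(t)|$ and $|\Delta(t+1)|$ are at most $\bar\Delta(t)=|F|(1-\lambda)^t+|\Delta_0|+(t+1)|w|$. Using $\sum_tQ(t)(t+1)\le\mathbb ET^2$ and $BQ(t)\le\mathbb P(T=t+1)$, we get
$$
\sum_tQ(t)\bar\Delta(t)\le4s|F|+mY,\qquad B\sum_tQ(t)\bar\Delta(t)^2\le C(BsF^2+Y^2).
$$
Since $|\zeta(t)|\le Y/m+B\bar\Delta(t)$, the first term in (15) is at least
$$-CAB\big(Y^2+(s^2/m^2+Bs)F^2\big)\ge-C(ABY^2+B^2F^2),$$
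where we used $s\le m/J$ and (14).

In the second sum, keep only $s\le t<2s$. The weight $Q(t)(1-p(t))/p(t)$ is the reciprocal of $1/Q(t+1)-1/Q(t)$. By Cauchy–Schwarz and (12), these weights sum to at least $s^2Q_*J$. On this block, $(1-\lambda)^t\ge\frac12$ and $2A\le1/m\le1/(16s)$, so
$$|e(t)-2A\Delta(t+\varsigma)|\ge\frac{|F|}{16s}-\frac{2Y}m.$$
The second term in (15) is thus at least $B^2Q_*J(F^2/512-4Y^2/J^2)$. As $B/J\le A$, we conclude that
$$
\mathbb E\zeta'^2-\zeta^2\ge B^2\Big(\frac{Q_*J}{512}-C\Big)F^2-CABY^2.\tag{16}
$$

*Step 2: long gaps expose the slow component.* We claim that
$$
\sum_{t\ge t_0}Q(t)|\tilde\Delta(t+\varsigma)|=\mathbb E\sum_{t_0\le t<T}|\tilde\Delta(t+\varsigma)|\ge cmY.\tag{17}
$$
Consider the event $\mathcal A=\{3m/4\le T\le1/(2\sigma)\}$. On it, the inner sum has at least $T/3\ge2$ terms. The values $\tilde\Delta(t+\varsigma)$ are monotone, with spacing at least $|w|/2$, so the sum is at least $cT^2|w|$. Since $|\Delta_0|\le|\tilde\Delta(t+\varsigma)|+T|w|$, it is also at least $cT|\Delta_0|$.

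For $j=1,2$, we have $\mathbb E[T^j;T<3m/4]\le\frac34\mathbb ET^j$. Also,
$$\mathbb ET^{j+1}\le(j+1)\sum_t(t+1)^jQ(t)\le\frac3{p_*}\mathbb ET^j,$$
so (14) gives $\mathbb E[T^j;T>1/(2\sigma)]\le\frac6M\mathbb ET^j$. Hence $\mathbb E[T^j;\mathcal A]\ge\frac18\mathbb ET^j$, which proves (17).

*Step 3: the slow component regenerates $F$.* If $T=t+1$, which has probability $Q(t)p(t)$, then
$$F'=F(1-\lambda)^{t+1}-\frac{A\Delta(t+\varsigma)+Be(t)/\lambda}{p(t)}.$$
Because $A+B\le p(t)$,
$$|F'|\ge\frac{A|\tilde\Delta(t+\varsigma)|-4Bs|w|}{p(t)}-2|F|(1-\lambda)^t.$$
By (12) and (14), $4Bsm|w|\le4AmY/M$ and $(1-\lambda)^{t_0}\le\exp(-J/16)\le\frac14$. Thus (17) yields
$$\mathbb E\big[|F'|;T>t_0\big]\ge cAmY-\tfrac12Q_*|F|.$$
The event $\{T>t_0\}$ has probability $Q_*\le1$, so Cauchy–Schwarz gives
$$
Q_*\mathbb EF'^2\ge cA^2m^2Y^2-\tfrac14Q_*F^2.\tag{18}
$$

*Step 4: the error cannot decay.* Let $\Psi=\zeta^2+B^2Q_*JF^2/1024$. By (16), (18) and $Q_*J\ge M$,
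$$\mathbb E\Psi'-\Psi\ge(cM-C)\big(B^2F^2+ABY^2\big)\ge0.$$
Start with $\Psi>0$. The expectations of $\Psi$ at the starts of successive gaps then have an infinite sum. Since $\Psi$ is a fixed quadratic form in the state, $\sum_k\mathbb E\,\mathrm{err}_k=\infty$, and so $\rho\ge1$. ∎

Every probability sequence must neglect one of the logarithmically many time scales. This gives the matching bound.

**Theorem 8.** On the rings above, for every $\kappa\ge2$ and every choice of inputs to Algorithm 1,
$$\mathcal C\ge c\,\frac{\sqrt\kappa}\delta\sqrt{\log(e+\delta\sqrt\kappa)}.$$
The parameters of Corollary 5 attain this order.

*Proof.* We may assume $\rho<1$. Put $X=\delta\sqrt\kappa$. If $X$ is bounded by an absolute constant, use the third bound in (11) and $\Xi\le1$. Suppose therefore that $X$ is large. If $K\le\sqrt X$ or $K\ge\kappa^{3/4}$, the first or second bound in (11) gives $\mathcal C\ge\sqrt{\kappa X}/(8\delta)$, which suffices.

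Otherwise, let $J=\lfloor\frac12\log_2K\rfloor$ and $s_i=2^i\lceil1/\ell\rceil$ for $0\le i<J$. Since $\ell<2$, we have $\lceil1/\ell\rceil\le3m/K$. Hence $s_i\le3m/\sqrt K\le m/J$, and also $KJ\le\kappa$. Telescoping gives
$$\sum_{i<J}\Big(\frac1{Q(2s_i)}-\frac1{Q(s_i)}\Big)\le\frac1{Q_*},$$
so some $s_i$ satisfies (12). Lemma 7 gives $\Xi\le C/J\le C/\log X$, and the third bound in (11) proves the inequality.

For the parameters of Corollary 5, Theorem 4(i) gives $1-\rho\ge c/\kappa$, and $m\ge h/16$. This proves the last claim. ∎

We finish with the remaining rows of Table 1 and the role of convexity.

**Proposition 9.** On the same rings, let $\kappa\ge6$.

(i) If $p(t)\equiv p$, then $\mathcal C\ge c\kappa^{2/3}$. If also $a=b=p$, then $\mathcal C\ge c\kappa$.

(ii) Suppose instead that communication occurs every $m$-th iteration, with fixed weights in $(0,1]$ replacing $\omega a$ and $\omega b$. Then $\mathcal C\ge c\kappa/\log\kappa$.

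(iii) If the problem class is enlarged to allow nonconvex $L$-smooth $f_i$ with $\mu$-strongly convex average, then Algorithm 1 has $\mathcal C\ge c\kappa$.

*Proof.* Assume $\rho<1$. In all three cases, the consensus example of Lemma 6 gives $\ell<2$ and $\mathcal C\ge\kappa/(2K)$.

(i) Take $s=\lceil1/\ell\rceil$ and $J=\min\{K/3,\kappa/K\}$. If $J\ge4$, then (12) holds, because $m=1/p$ and $1/Q(2s)-1/Q(s)\le sp/Q_*$. Thus $\Xi\le C/J$, which is also trivially true for $J<4$. By (11),
$$\mathcal C\ge c\max\big\{\kappa/K,\ \min\{K^2,\kappa\}\big\}\ge c\kappa^{2/3}.$$
If $a=b=p$, then $\Xi=1$. Hence $K\le C$ or $K\ge c\kappa$, and (11) gives $\mathcal C\ge c\kappa$.

(ii) If $\ell(m-1)\le4\log\kappa$, use $\mathcal C\ge\kappa/(2K)$. Otherwise give every node curvature $L/4$, so that $E=(1-\ell/4)^{m-1}\le1/\kappa$. On a nonconsensus eigenvector of $G$, one period acts on $(v,u)$ by
$$\begin{pmatrix}\nu E&A\\-BE&1\end{pmatrix},\qquad A,B\in(0,1],\quad\nu\le1.$$
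Its characteristic polynomial is positive at $1$ and nonpositive at $1-2E$. Hence $\rho^m\ge(1-2E)^2$, which gives $m(1-\rho)\le6E\le6/\kappa$.

(iii) Use (13) with curvatures $L$ and $-L/2$. In the variables $(x_1,x_2,u/\ell)$, the mean iteration matrix is $I+\ell(R_0+O(1/K))$. Here $R_0$ is a fixed matrix with eigenvalues $-1,\frac12,0$. By continuity of eigenvalues, $\rho<1$ forces $K\le C$. ∎

## 5 Conclusions

Choosing when to communicate, and with what weights, reduces the communication complexity of gradient tracking from order $\kappa$ to order $\sqrt{\kappa\log\kappa}$ on a fixed network. The method keeps the computation complexity of gradient descent and needs no similarity between the local functions. Within the age-dependent framework, the dependence on both $\kappa$ and $\delta$ is sharp.

The lower bound is in mean square and concerns Algorithm 1, whose weights have constant conditional means. It does not cover data-dependent schedules, and neither bound covers RGTA-3. The constants have not been optimized, and we make no empirical claims.
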